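\documentclass[english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{float,amsmath,amsthm,amssymb}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Exact Price of Regularization in Large-Scale Mixed-Integer Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

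\begin{abstract}
We determine how much integrality must be given up when the relaxation of a large-scale mixed-integer linear program (MILP) is regularized. Regularization makes the solution unique and stable, which asynchronous algorithms exploit, but it can make every agent fractional. We consider all randomized solvers whose output is $1/\alpha$-Lipschitz in the cost vector, and we charge a solver its suboptimality plus $\theta$ times the dimension of the face containing its output. For every feasible polytope $P$ in a ball of radius $r$, the least worst-case expected charge is $\sqrt{\alpha\theta}\,w(P)$ up to an additive $\alpha r^2/2$, where $w$ is the Gaussian width. Near any given cost vector, it is asymptotic to $\sqrt{\alpha\theta}$ times the Gaussian width of the set of optimal solutions. Both values are attained by the Tikhonov-regularized saddle point after a Gaussian perturbation of the costs whose scale is itself random, and randomization is necessary. For perturbations of fixed scale, the number of fractional agents exceeds the number of coupling constraints by at most a variable with Poisson tails. This yields feasibility and suboptimality guarantees for communication-free rounding of the regularized saddle point.
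\end{abstract}

\section{Introduction}

Task assignment, vehicle charging, and many other multi-agent problems are modeled by MILPs in which $m$ agents share $y\ll m$ coupling constraints. Scalable methods for these problems rest on the Shapley--Folkman property: after the local constraint sets are replaced by their convex hulls, a vertex solution leaves at most $y$ agents outside their original sets \cite{aubin,vujanic}. Those few agents can be repaired at a cost that does not grow with $m$. Decentralized methods built on this property assume that the relaxation has a unique solution, which is then a vertex \cite{vujanic,falsone,camisa}.

Fina and Hale \cite{fina} proposed to drop the uniqueness assumption by regularizing the Lagrangian, as in \cite{koshal}. With regularization parameter $\alpha$, the solution becomes a $1/\alpha$-Lipschitz function of the costs, and this modulus drives the analysis of their asynchronous algorithm. Each agent then rounds its own block, and a bound on the rounding error is deferred to future work \cite[Section III-C]{fina}. The difficulty is that the regularized solution need not be near a vertex. In Section~\ref{sec:example} all $m$ agents are fractional, however small $\alpha$ is. We therefore ask what regularization really costs: \emph{how accurate and how nearly integral can a solver be, if it must be as stable as the regularized saddle point?}

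In this work we answer that question with a sharp constant. The answer is the Gaussian width of the set of optimal solutions, so this width measures the price of dropping the uniqueness assumption. The lower bound covers every strongly convex regularizer and every random perturbation, as well as solvers that do not arise from regularization. The optimal solver keeps the Lagrangian of \cite{fina} and changes only its cost vector, once, at initialization.

Perturbing costs to break ties is an old idea \cite{mvv,beier}, and it is suggested without quantitative analysis in \cite{vujanic}. The method in \cite{udell} minimizes a random linear function over the solution set, and those in \cite{dubois,dubois2} trim a relaxed solution in a separate Carath\'eodory stage. These works impose no stability requirement. Stability has been traded against accuracy for soft-max functions \cite{epasto} and for graph algorithms \cite{kumabe}; here the face dimension enters as a third quantity and the polytope is arbitrary.

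The closest results concern exact regularization, meaning values of $\alpha$ so small that the solution of a linear program does not move \cite{mangasarian,nutz}. The probability of this event under Gaussian costs was bounded in \cite{fkps}. Friedlander \cite{friedlander} recently improved that bound for polytopes with $0/1$ vertices: under Gaussian noise of scale $s$, quadratic regularization is exact with constant probability for $\alpha$ up to order $s/w(P)$. That result concerns one solver and the event that it returns a vertex. Ours apply to all polytopes, which matters because coupling constraints create fractional vertices. They also control the whole distribution of the face dimension for every $\alpha$, and they come with converses for all stable solvers.

Our tools are borrowed from several places. The link between the divergence of a projection and the dimension of a face comes from statistics \cite{stein,meyer}, and Gaussian smoothing of linear optimization is standard in online learning \cite{abernethy}. Our random scale is the one in the Ornstein--Uhlenbeck solution of Stein's equation \cite{barbour}, which was recently used for sharp one-dimensional online learning in \cite{zhang}.

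Our contributions are as follows:
\begin{itemize}
\item We bound from below the combined suboptimality and fractionality of every stable solver (Theorem~\ref{thm:lower}).
\item We give a perturbed saddle point that matches this bound with constant one, both globally and near every cost vector (Algorithm~\ref{alg}, Theorems~\ref{thm:upper} and~\ref{thm:main}).
\item We prove a Shapley--Folkman theorem with Poisson tails for regularized saddle points, along with a converse (Theorem~\ref{thm:tail}).
\item We show that the rounding step of \cite{fina} can fail, and that after perturbation it is feasible with high probability and has suboptimality independent of $m$ (Theorem~\ref{thm:round}).
\end{itemize}
Section~\ref{sec:prelim} states the problems and proves the lower bound. Section~\ref{sec:alg} defines and analyzes the algorithm, Section~\ref{sec:example} works through an example, and Section~\ref{sec:conc} concludes.

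\section{Preliminaries and Problem Statements}\label{sec:prelim}

This section defines stable solvers and derives a limit on their performance. We write $[m]=\{1,\ldots,m\}$, $\|\cdot\|$ for the Euclidean and spectral norms, $\one$ for the vector of ones, and $\nabla f$ for the gradient or Jacobian of $f$. Throughout, $\xi$ is a standard Gaussian vector with density $\varphi$, independent of all other randomness. The Gaussian width of a compact set $Q$ is $w(Q)=\E\max_{z\in Q}\xi^Tz$. For a polytope $Q$ and $z\in Q$, let
\[
T_Q(z)=\{d: z\pm td\in Q\text{ for some }t>0\}
\]
be the subspace parallel to the smallest face of $Q$ containing $z$. We will use Gaussian integration by parts: for bounded Lipschitz $f:\R^n\to\R^n$ and $s>0$,
\begin{equation}\label{eq:stein}
\E[\xi^Tf(c+s\xi)]=s\,\E[\tr\nabla f(c+s\xi)].
\end{equation}
We also use the fact that the Jacobian of a Lipschitz map vanishes almost everywhere on each of its level sets.

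\begin{problem}[Original MILP]\label{p1}
\[
\text{minimize}\quad\sum_{\ell=1}^m c_\ell^Tx_\ell\qquad\text{subject to}\quad\sum_{\ell=1}^mA_\ell x_\ell\le b,\quad x_\ell\in X_\ell\ \text{ for all }\ell\in[m],
\]
where $b\in\R^y$ and $X_\ell$ is the intersection of a polyhedron with $\mathbb{Z}^{p_\ell}\times\R^{q_\ell}$.
\end{problem}

Set $Z_\ell=\conv(X_\ell)$, $Z=Z_1\times\cdots\times Z_m\subseteq\R^n$, $A=[A_1,\ldots,A_m]$, and $c=(c_1^T,\ldots,c_m^T)^T$. Given a tightening vector $\rho\ge0$, set $g(z)=Az-b+\rho$.

\begin{problem}[Relaxed MILP]\label{p2}
Minimize $c^Tz$ over $P=\{z\in Z:g(z)\le0\}$.
\end{problem}

\begin{assum}[Nonempty and Bounded]\label{a1}
Each $X_\ell$ is bounded and $P$ is nonempty.
\end{assum}

This assumption is in force throughout. It makes $Z_\ell$ a polytope whose vertices lie in $X_\ell$, and it makes $r=\max_{z\in Z}\|z\|$ finite. Every polytope occurs as $P$, by taking one agent with only continuous variables and no coupling constraints.

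For $\kappa=(\alpha,\delta)$ with $\alpha>0$ and $\delta\ge0$, the regularized Lagrangian on $Z\times\R^y_{\ge0}$ is
\[
L_\kappa(z,\lambda)=c^Tz+\frac\alpha2\|z\|^2+\lambda^Tg(z)-\frac\delta2\|\lambda\|^2.
\]
Maximizing over $\lambda$ shows that the primal component of any saddle point is
\begin{equation}\label{eq:zhat}
\hat z(c)=\argmin_{z\in K}\ c^Tz+\psi(z)+\frac\alpha2\|z\|^2,\qquad
(K,\psi)=\begin{cases}(P,\,0)&\text{if }\delta=0,\\ \big(Z,\ \|\max\{g,0\}\|^2/(2\delta)\big)&\text{if }\delta>0.\end{cases}
\end{equation}
We measure accuracy with
\[
v(c)=\min_{z\in K}\ c^Tz+\psi(z),\qquad\gap(c,z)=c^Tz+\psi(z)-v(c),\qquad F(c)=\{z\in K:\gap(c,z)=0\}.
\]
For $\delta=0$ these are the optimal value, the suboptimality, and the solution set of Problem~\ref{p2}. For every $\delta\ge0$ we have $F(0)=P$.

We measure fractionality in two ways. The number of fractional agents is $N(z)=|\{\ell:z_\ell\notin X_\ell\}|$. The number of fractional degrees of freedom is
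\[
D(z)=\dim T(z),\qquad T(z)=\{d\in T_Z(z):(Ad)_j=0\text{ whenever }g_j(z)\ge0\}.
\]
For $z\in P$ we have $T(z)=T_P(z)$, so $D(z)$ is the dimension of the smallest face of $P$ containing $z$. A fractional agent is not at a vertex of $Z_\ell$, and hence contributes at least one dimension to $T_Z(z)=\prod_\ell T_{Z_\ell}(z_\ell)$. Therefore
\begin{equation}\label{eq:SF}
N(z)\le\dim T_Z(z)\le D(z)+y\qquad\text{for all }z\in Z.
\end{equation}
The case $D(z)=0$ is the Shapley--Folkman property.

An \emph{$\alpha$-stable solver} is a random map $S:\R^n\to K$, jointly measurable in its seed and its argument, each realization of which is $1/\alpha$-Lipschitz. It may depend in any way on $A$, $b$, $\rho$, and the sets $X_\ell$. The map $\hat z$ is $\alpha$-stable, and it remains so if $\frac\alpha2\|z\|^2$ is replaced by any random continuous $\alpha$-strongly convex function. Sensitivity to costs matters under asynchrony because agents see the dual variable through the cost $c+A^T\lambda$, so an error in $\lambda$ is an error in the cost; see \cite[Lemma 4 and Theorem 3]{fina}.

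\begin{problem}[Best Stable Solver]\label{p3}
Given $\alpha,\theta>0$, find an $\alpha$-stable solver that minimizes the worst case, over all $c$ or over a neighborhood of a given cost, of the risk
\[
R_S(c)=\E\big[\gap(c,S(c))+\theta D(S(c))\big].
\]
We write $R^N_S(c)$ for the same quantity with $N$ in place of $D$, and we set $\sigma=\sqrt{\alpha\theta}$.
\end{problem}

The weight $\theta$ represents the cost of repairing one fractional agent. A standard fixed point argument shows why solvers must be allowed to randomize.

\begin{prop}\label{prop:det}
Let $\delta=0$. Every deterministic continuous map $S:\R^n\to P$ has $\sup_cR_S(c)\ge\theta\dim P$.
\end{prop}
\begin{IEEEproof}
We may assume $\epsilon=\sup_c\gap(c,S(c))<\infty$. Fix $z^\circ$ in the relative interior of $P$ and $t>0$. By Brouwer's theorem there is $z\in P$ with $z=S(c)$ for $c=t(z-z^\circ)$. Then $\epsilon\ge c^T(z-z^\circ)=t\|z-z^\circ\|^2$. For large $t$, this places $z$ in the relative interior of $P$, where $D(z)=\dim P$.
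\end{IEEEproof}

Our upper and lower bounds both use a local version of the Gaussian width, defined for $s>0$ by
\begin{equation}\label{eq:Gamma}
\Gamma_c(s)=\frac{v(c)-\E\,v(c+s\xi)}{s}=\E\max_{z\in K}\Big(-\xi^Tz-\frac{\gap(c,z)}{s}\Big).
\end{equation}

\begin{lem}\label{lem:width}
We have $w(F(c))\le\Gamma_c(s)\le w(K)$. If $c_i\to c$ and $s_i\to0$, then $\limsup_i\Gamma_{c_i}(s_i)\le w(F(c))$.
\end{lem}
\begin{IEEEproof}
The first claim holds because $\gap(c,\cdot)$ is nonnegative on $K$ and zero on $F(c)$. For the second, fix $\xi$ and let $z_i$ attain the maximum in \eqref{eq:Gamma} for $(c_i,s_i)$. That maximum lies in $[-r\|\xi\|,r\|\xi\|]$, so $\gap(c_i,z_i)\le2r\|\xi\|s_i\to0$. By continuity, all limit points of $(z_i)$ lie in $F(c)$. The limit superior of the maxima is thus at most $\max_{z\in F(c)}(-\xi^Tz)$, and the reverse Fatou lemma finishes the proof.
\end{IEEEproof}

To bound $R^N_S$, we must rule out that an agent gains by making many of its coordinates fractional at the same time. For a nonempty finite set $X\subset\R^p$ and $t>0$, define
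\begin{equation}\label{eq:omega}
\omega_X(t)=\sup\Big\{\E[\xi^Tf(\xi)]-t\,\PP(f(\xi)\notin X)\ :\ f:\R^p\to\conv(X)\text{ is $t$-Lipschitz}\Big\}.
\end{equation}
Constant maps show that $\omega_X\ge0$. The next proof is a compactness argument of the kind used for phase transitions \cite{baldo}.

\begin{lem}\label{lem:BV}
We have $\omega_X(t)\to0$ as $t\to\infty$. If $p=1$, then $\omega_X\equiv0$.
\end{lem}
\begin{IEEEproof}
Any $f$ in \eqref{eq:omega} has $\nabla f=0$ almost everywhere on $f^{-1}(X)$, so $\E\|\nabla f(\xi)\|\le t\,\PP(f(\xi)\notin X)$. For $p=1$, this and \eqref{eq:stein} give the claim.

For general $p$, suppose the claim fails. Then there are $\epsilon>0$, $t_i\to\infty$, and $t_i$-Lipschitz maps $f_i$ with
\begin{equation}\label{eq:BV}
\E\|\nabla f_i(\xi)\|\le t_i\,\PP(f_i(\xi)\notin X)\le\E[\xi^Tf_i(\xi)]-\epsilon\le w(X).
\end{equation}
The $f_i$ are uniformly bounded and have uniformly bounded variation on each ball. A subsequence therefore converges almost everywhere to a map $f$ of locally bounded variation \cite[Theorem 3.23]{afp}. Since $\PP(f_i(\xi)\notin X)\to0$, the map $f$ takes values in $X$ almost everywhere.

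The distributional derivative of a finite-valued map of locally bounded variation consists only of its jump part \cite[Section 3.9]{afp}. It thus equals $J\nu$, where $\nu$ is a positive measure and $J(x)$ is the product of a jump vector and a transposed unit normal. This matrix has rank one, so $\tr J\le\|J\|$. Lower semicontinuity of weighted total variation \cite[Theorem 2.38]{afp}, applied on increasing balls, gives $\int\|J\|\varphi\,d\nu\le\liminf_i\E\|\nabla f_i(\xi)\|<\infty$. Integrating by parts, and then using \eqref{eq:BV} and dominated convergence, we find
\[
\E[\xi^Tf(\xi)]=\int(\tr J)\,\varphi\,d\nu\le\int\|J\|\,\varphi\,d\nu\le\E[\xi^Tf(\xi)]-\epsilon,
\]
which is a contradiction.
\end{IEEEproof}

We can now bound the risk of every stable solver, averaged over a small Gaussian neighborhood of any cost.

\begin{thm}[Lower Bound]\label{thm:lower}
Let $S$ be $\alpha$-stable and let $c\in\R^n$.
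\begin{enumerate}
\item If $\delta=0$, then $\E\,R_S(c+\sigma\xi)\ge\sigma\Gamma_c(\sigma)$. If $\delta>0$, then $\E\,R_S(c+\sigma\xi)\ge\sigma\Gamma_c(\sigma)-\theta y$.
\item If $q_\ell=0$ for all $\ell$, then $\E\,R_S^N(c+\sigma\xi)\ge\sigma\Gamma_c(\sigma)-\sigma\sum_{\ell=1}^m\omega_{X_\ell}(\sigma/\alpha)$ for every $\delta\ge0$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
By Tonelli's theorem it suffices to treat one realization $f$ of $S$. Let $C=c+\sigma\xi$. Since $c^Tz+\psi(z)\ge v(c)$ on $K$, we have $\gap(C,f(C))\ge v(c)-v(C)+\sigma\xi^Tf(C)$. Taking expectations gives
\begin{equation}\label{eq:low1}
\E\gap(C,f(C))\ge\sigma\Gamma_c(\sigma)+\sigma\,\E[\xi^Tf(C)].
\end{equation}
The matrix $\nabla f$ has at most $\rank\nabla f$ nonzero eigenvalues, each of modulus at most $1/\alpha$. Hence $\tr\nabla f\ge-\alpha^{-1}\rank\nabla f$. Using \eqref{eq:stein} and $\sigma^2/\alpha=\theta$, we obtain
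\begin{equation}\label{eq:low2}
\E\big[\gap(C,f(C))+\theta\rank\nabla f(C)\big]\ge\sigma\Gamma_c(\sigma).
\end{equation}
Suppose $f$ is differentiable at $x$ and an inequality $u^Tz\le u_0$ defining $K$ is active at $f(x)$. Then $x$ maximizes $u^Tf$, so $u^T\nabla f(x)=0$. The range of $\nabla f(x)$ therefore lies in $T_K(f(x))$, and
\begin{equation}\label{eq:rank}
\rank\nabla f(x)\le\dim T_K(f(x)).
\end{equation}
The right side equals $D(f(x))$ if $\delta=0$, and it is at most $D(f(x))+y$ if $\delta>0$ by \eqref{eq:SF}. This proves the first claim.

For the second, condition on all blocks of $\xi$ except $\xi_\ell$. The block $f_\ell(C)\in Z_\ell$ is then a $(\sigma/\alpha)$-Lipschitz function of the standard Gaussian vector $-\xi_\ell$. By \eqref{eq:omega},
\[
-\sigma\,\E[\xi_\ell^Tf_\ell(C)]\le\theta\,\PP(f_\ell(C)\notin X_\ell)+\sigma\,\omega_{X_\ell}(\sigma/\alpha).
\]
Summing over $\ell$ and substituting in \eqref{eq:low1} completes the proof.
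\end{IEEEproof}

The next section shows that a perturbed saddle point of $L_\kappa$ meets this bound.

\section{Distributed Algorithm}\label{sec:alg}

We first define the algorithm and prove that it solves Problem~\ref{p3}. We then study the distribution of the number of fractional agents and use it to recover a solution to Problem~\ref{p1}.

\subsection{Algorithm Definition}

The algorithm has one parameter $a\in[0,1)$ and uses the scales
\[
s(u)=\sigma\,\frac{\sqrt{1-u^2}}{u},\qquad u\in(0,1].
\]

\begin{algorithm}[H]
\caption{Perturbed saddle point computation}\label{alg}
\begin{enumerate}
\item \textbf{Initialize:} Draw $U$ uniformly from $(a,1)$ and give the scalar $s=s(U)$ to all agents.
\item \textbf{Perturb:} Each agent $\ell$ privately draws a standard Gaussian $\xi_\ell$ and replaces $c_\ell$ by $c_\ell+s\xi_\ell$.
\item \textbf{Solve:} The agents compute the primal component $\hat z(c+s\xi)$ of a saddle point of $L_\kappa$ with the new costs.
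\end{enumerate}
\end{algorithm}

We denote the resulting solver by $S_a$. It is $\alpha$-stable because each realization is a translate of $\hat z$. Any method may be used in Step 3. The perturbation leaves the separability, the communication pattern, and the curvature of $L_\kappa$ unchanged. In the \emph{fixed-scale} version of the algorithm, Step 1 uses a prescribed $s>0$.

\subsection{Optimality Analysis}

We begin by showing that each fractional degree of freedom of the saddle point responds to the cost at the largest rate that stability allows. Let $v_\alpha(c)$ be the optimal value in \eqref{eq:zhat}. It is concave and continuously differentiable, with $\nabla v_\alpha=\hat z$ by Danskin's theorem, and
\begin{equation}\label{eq:valpha}
v\le v_\alpha\le v+\alpha r^2/2.
\end{equation}

\begin{lem}\label{lem:jac}
For almost every $c$, the matrix $M(c)=-\alpha\nabla\hat z(c)$ is symmetric and positive semidefinite, and it has the eigenvalue $1$ with multiplicity at least $D(\hat z(c))$.
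\end{lem}
\begin{IEEEproof}
The first claim holds because $\hat z$ is the Lipschitz gradient of a concave function. A pair $(z,\lambda)\in Z\times\R^y_{\ge0}$ is a saddle point exactly when $-(c+\alpha z+A^T\lambda)$ lies in the normal cone of $Z$ at $z$ and
\[
g(z)\le\delta\lambda,\qquad\lambda^T(g(z)-\delta\lambda)=0.
\]
Take such a pair, let $d\in T(z)$, and let $|t|$ be small. Then $z+td$ has the same normal cone as $z$. The nonnegative entries of $g$ do not change, and the negative entries, for which $\lambda_j=0$, stay negative. Hence $(z+td,\lambda)$ is a saddle point for the cost $c-\alpha td$. Thus $\hat z(c-\alpha td)=\hat z(c)+td$, which gives $M(c)d=d$ wherever $\hat z$ is differentiable.
\end{IEEEproof}

The scales $s(u)$ are chosen so that the risk is bounded by the integral of an exact derivative in $u$.

\begin{thm}[Upper Bound]\label{thm:upper}
For all $\delta\ge0$, $c\in\R^n$, and $a\in(0,1)$,
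\[
R_{S_a}(c)\le\sigma\sqrt{\frac{1+a}{1-a}}\ \Gamma_c(s(a))+\frac{\alpha r^2}{2(1-a)},
\qquad\text{and}\qquad
R_{S_0}(c)\le\sigma\,w(K)+\frac{\alpha r^2}{2}.
\]
\end{thm}
\begin{IEEEproof}
Fix $c$. Let $\Phi(z)=c^Tz+\psi(z)+\frac\alpha2\|z\|^2$, $z_s=\hat z(c+s\xi)$, and $H(s)=\E\,v_\alpha(c+s\xi)$. The function $H$ is continuously differentiable. By \eqref{eq:stein} and the definition of $v_\alpha$, for $s>0$ we have
\[
H'(s)=\E[\xi^Tz_s]=-\frac s\alpha\,\E\tr M(c+s\xi),\qquad H(s)=\E\,\Phi(z_s)+sH'(s).
\]
Since $u\,s(u)=\sigma\sqrt{1-u^2}$, differentiation gives $s(u)+us'(u)=-\sigma^2/s(u)$ on $(0,1)$. Writing $s=s(u)$, we arrive at the identity
\begin{equation}\label{eq:identity}
\frac{d}{du}\big[uH(s(u))\big]=\E\,\Phi(z_s)+\big(s+us'(u)\big)H'(s)=\E\big[\Phi(z_s)+\theta\tr M(c+s\xi)\big].
\end{equation}
Let $G(u)=\E[\gap(c,z_{s(u)})+\theta D(z_{s(u)})]\ge0$, so that $(1-a)R_{S_a}(c)=\int_a^1G(u)\,du$. By Lemma~\ref{lem:jac}, the right side of \eqref{eq:identity} is at least $v(c)+G(u)$. Integrating over $(a,1)$ and using $s(1)=0$ gives
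\[
\int_a^1G(u)\,du\le v_\alpha(c)-aH(s(a))-(1-a)v(c).
\]
By \eqref{eq:valpha} and \eqref{eq:Gamma}, we have $v_\alpha(c)\le v(c)+\alpha r^2/2$ and $H(s)\ge v(c)-s\Gamma_c(s)$. Therefore
\[
\int_a^1G(u)\,du\le\sigma\sqrt{1-a^2}\ \Gamma_c(s(a))+\frac{\alpha r^2}{2}.
\]
Dividing by $1-a$ proves the first bound. Using $\Gamma_c\le w(K)$ and letting $a\to0$ proves the second.
\end{IEEEproof}

Combining Theorems~\ref{thm:lower} and~\ref{thm:upper} gives our main result. The infima below range over all $\alpha$-stable solvers.

\begin{thm}[Price of Regularization]\label{thm:main}
Let $\delta=0$.
\begin{enumerate}
\item For all $\alpha,\theta>0$,
\[
\sqrt{\alpha\theta}\,w(P)\ \le\ \inf_S\sup_{c\in\R^n}R_S(c)\ \le\ \sqrt{\alpha\theta}\,w(P)+\frac{\alpha r^2}{2}.
\]
\item For every $\theta>0$, every $c\in\R^n$, and every sufficiently small $h>0$,
\[
\lim_{\alpha\to0}\ \frac{1}{\sqrt{\alpha\theta}}\ \inf_S\sup_{\|c'-c\|\le h}R_S(c')=w(F(c)).
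\]
\item If $q_\ell=0$ for all $\ell$, then
\[
\sqrt{\alpha\theta}\Big(w(P)-\sum_{\ell=1}^m\omega_{X_\ell}\big(\sqrt{\theta/\alpha}\big)\Big)\ \le\ \inf_S\sup_{c\in\R^n}R^N_S(c)\ \le\ \sqrt{\alpha\theta}\,w(P)+\frac{\alpha r^2}{2}+\theta y.
\]
\end{enumerate}
Algorithm~\ref{alg} achieves the upper bounds in 1) and 3) with $a=0$. With $a=\sqrt\sigma$, it achieves the limit in 2) at every $c$ simultaneously.
\end{thm}
\begin{IEEEproof}
The lower bounds in 1) and 3) are Theorem~\ref{thm:lower} at $c=0$, where $\Gamma_0(\sigma)=w(P)$. The upper bounds follow from Theorem~\ref{thm:upper} and \eqref{eq:SF}.

For 2), choose $h$ so small that each vertex of $P$ outside $F(c)$ is suboptimal for all $c'$ in the ball $B=\{c':\|c'-c\|\le h\}$. Then $F(c')\subseteq F(c)$ on $B$. Lemma~\ref{lem:width} and the compactness of $B$ give $\limsup_{s\to0}\sup_{c'\in B}\Gamma_{c'}(s)\le w(F(c))$. With $a=\sqrt\sigma$ we have $a\to0$, $s(a)\le\sqrt\sigma\to0$, and $\alpha=o(\sigma)$. Theorem~\ref{thm:upper} thus yields $\sup_BR_{S_a}\le\sigma w(F(c))+o(\sigma)$.

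Conversely, every solver satisfies $0\le R_S(c')\le2r\|c'\|+\theta n$. By Theorem~\ref{thm:lower} and Lemma~\ref{lem:width},
\[
\sigma w(F(c))\le\sup_BR_S+\E\Big[\big(2r\|c+\sigma\xi\|+\theta n\big)\,1_{\{\sigma\|\xi\|>h\}}\Big].
\]
The last term does not depend on $S$, and it is $o(\sigma)$ by the Gaussian tail bound.
\end{IEEEproof}

Part 2) prices non-uniqueness exactly, since $w(F(c))=0$ if and only if Problem~\ref{p2} has a unique solution. Part 3) is sharp for large networks. Suppose that $y$ and $\theta$ are fixed, the $X_\ell$ come from a fixed finite family, and $w(P)$ is of order $m$. Then $r^2=O(m)$, and Lemma~\ref{lem:BV} shows that both bounds in 3) equal $(1+o(1))\sqrt{\alpha\theta}\,w(P)$ whenever $\alpha\to0$ and $\alpha m^2\to\infty$. For $\delta>0$, Theorems~\ref{thm:lower} and~\ref{thm:upper} place the value in 1) between $\sigma w(P)-\theta y$ and $\sigma w(Z)+\alpha r^2/2$.

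\subsection{The Number of Fractional Agents}

Rounding requires a bound that holds with high probability, and for this we use a fixed scale. For a nonempty compact convex set $Q\subset\R^n$, let
\[
W(Q)=(2\pi)^{-n/2}\int_{\R^n}e^{-\dist(x,Q)^2/2}\,dx.
\]
This is the Wills functional of $Q/\sqrt{2\pi}$. It satisfies $W(-Q)=W(Q)$ and McMullen's inequality $W(Q)\le e^{w(Q)}$ \cite{mcmullen,vitale}. The proof below changes variables through a monotone perturbation of the identity, a device familiar from the theory of mixed volumes \cite{adm}.

\begin{thm}[Regularized Shapley--Folkman Bound]\label{thm:tail}
Let $\delta\ge0$, $c\in\R^n$, $s>0$, and $\mu=\alpha w(K)/s$. For every $t>0$,
\begin{equation}\label{eq:pgf}
\E\,(1+t)^{D(\hat z(c+s\xi))}\le W\Big(\frac{t\alpha}{s}K\Big)\le e^{t\mu}.
\end{equation}
Consequently $\E\,D(\hat z(c+s\xi))\le\mu$, and
\[
\PP\big(N(\hat z(c+s\xi))\ge y+k\big)\le e^{-\mu}(e\mu/k)^k\qquad\text{for all }k>\mu.
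\]
Conversely, if $\delta=0$, then every $\alpha$-stable solver satisfies
\begin{equation}\label{eq:conv}
\E\Big[(1+t)^{D(S(s\xi))}\exp\Big(\frac{t\alpha}{s^2}\gap(s\xi,S(s\xi))\Big)\Big]\ge W\Big(\frac{t\alpha}{s}P\Big).
\end{equation}
\end{thm}
\begin{IEEEproof}
Let $\tau=t\alpha/s$. For a Lipschitz map $\Lambda:\R^n\to\R^n$, define
\[
I(\Lambda)=(2\pi)^{-n/2}\int_{\R^n}e^{-\dist(\Lambda(x),-\tau K)^2/2}\,|\det\nabla\Lambda(x)|\,dx.
\]
By the area formula, $I(\Lambda)\le W(\tau K)$ if $\Lambda$ is injective, and $I(\Lambda)\ge W(\tau K)$ if $\Lambda$ is surjective.

First take $\Lambda(x)=x-\tau\hat z(c+sx)$. It is injective because $-\hat z$ is monotone, and $\dist(\Lambda(x),-\tau K)\le\|x\|$. Its Jacobian is $\mathrm{Id}+tM(c+sx)$, whose determinant is at least $(1+t)^{D(\hat z(c+sx))}$ by Lemma~\ref{lem:jac}. This proves \eqref{eq:pgf}. Letting $t\to0$ gives the bound on the mean. The tail bound follows from \eqref{eq:SF} and Markov's inequality after optimizing over $t$.

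Next let $\delta=0$, let $f$ be a realization of $S$, and take $\Lambda(x)=x-\tau f(sx)$. A bounded continuous perturbation of the identity is surjective by Brouwer's theorem. By \eqref{eq:rank}, the matrix $\tau s\nabla f(sx)$ has at most $D(f(sx))$ nonzero eigenvalues, and each has modulus at most $t$. Hence $|\det\nabla\Lambda(x)|\le(1+t)^{D(f(sx))}$. Finally, every $z\in P$ satisfies
\[
\tfrac12\|\Lambda(x)+\tau z\|^2\ge\tfrac12\|x\|^2-\tau x^T(f(sx)-z)\ge\tfrac12\|x\|^2-\frac\tau s\gap(sx,f(sx)).
\]
Inserting these two bounds in $I(\Lambda)\ge W(\tau P)$ and averaging over $f$ proves \eqref{eq:conv}.
\end{IEEEproof}

The last term in \eqref{eq:pgf} is the generating function of a Poisson variable with mean $\mu$. When $\delta=0$ we have $\gap(c,\hat z(c))\le\alpha r^2/2$, so \eqref{eq:conv} shows that the first inequality in \eqref{eq:pgf} is tight at $c=0$ up to the factor $\exp(t\alpha^2r^2/(2s^2))$. We can also state the tradeoff without the weight $\theta$.

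\begin{cor}\label{cor}
Let $w(P)>0$, and let $S$ be $\alpha$-stable with $\E\gap(c,S(c))\le\epsilon$ for all $c$.
\begin{enumerate}
\item If $\delta=0$ and $\E\,D(S(c))\le k$ for all $c$, then $k\epsilon\ge\alpha w(P)^2/4$.
\item If $q_\ell=0$ and $p_\ell\le\bar p$ for all $\ell$, and $\E\,N(S(c))\le k$ for all $c$, then $k\epsilon\ge\alpha w(P)^2/(4\bar p)$.
\end{enumerate}
Conversely, for each $k>0$, the fixed scale $s=\alpha w(K)/k$ gives $\E\,D\le k$ and $\E\gap\le\alpha w(K)^2/k+\alpha r^2/2$ at every $c$.
\end{cor}
\begin{IEEEproof}
In case 1), Theorem~\ref{thm:main} gives $\epsilon+\theta k\ge\sqrt{\alpha\theta}\,w(P)$ for every $\theta>0$. Optimizing over $\theta$ gives the claim. In case 2), the block $\nabla f_\ell$ of a realization $f$ vanishes almost everywhere on $f_\ell^{-1}(X_\ell)$. Thus $\rank\nabla f\le\bar pN(f)$ almost everywhere, and the same argument applies to \eqref{eq:low2} at $c=0$. For the converse, Theorem~\ref{thm:tail} bounds $\E\,D$. Comparing $z_s=\hat z(c+s\xi)$ with a fixed $z^*\in F(c)$ in \eqref{eq:zhat} gives $\gap(c,z_s)\le s\xi^T(z^*-z_s)+\alpha r^2/2$, whose mean is at most $sw(K)+\alpha r^2/2$.
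\end{IEEEproof}

For integer agents of bounded size with $w(P)$ of order $m$, it follows that the expected gap and the expected number of fractional agents can both stay bounded as $m\to\infty$, with $y$ fixed, if and only if $\alpha=O(m^{-2})$.

\subsection{Mixed-Integer Solution Recovery}

We now analyze the rounding rule in which each agent replaces its block $z_\ell$ by a nearest point $x_\ell\in X_\ell$. We assume $w(Z)>0$, since otherwise $Z$ is a single point.

\begin{assum}[Scaling and Slater's Condition]\label{a2}
As $x_\ell$ ranges over $X_\ell$, each entry of $A_\ell x_\ell$ varies by at most $1$, and $c_\ell^Tx_\ell$ varies by at most $\eta>0$. There are $\bar z\in Z$ and $\zeta>0$ with $g(\bar z)\le-\zeta m\one$.
\end{assum}

The first part is a choice of units, and the second is \cite[Assumption 3.2]{vujanic}. Together they give $\bar z+\min\{\zeta,1\}(Z-\bar z)\subseteq P$, so $w(P)$ and $w(Z)$ agree up to the factor $\min\{\zeta,1\}$.

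\begin{thm}[Recovery]\label{thm:round}
Fix $\gamma\in(0,1/2)$, set $k=y+2+\ln(1/\gamma)$ and $\rho=(k+2)\one$, and let Assumptions~\ref{a1} and~\ref{a2} hold. Choose
\[
s=\frac{\gamma\eta}{2w(Z)},\qquad0<\alpha\le\min\Big\{\frac{s}{w(Z)},\frac{2\eta}{r^2}\Big\},\qquad0\le\delta\le\frac{\zeta}{3\eta}.
\]
With probability at least $1-2\gamma$, the following holds for every $z\in Z$ with $2\max\{\|A\|,\|c\|/\eta\}\,\|z-\hat z(c+s\xi)\|\le1$. The rounding $x$ of $z$ is feasible for Problem~\ref{p1}, and
\[
c^Tx-c^Tx^*\le\Big(k+3+\frac{k+2}{\zeta}\Big)\eta,
\]
where $x^*$ is a solution to Problem~\ref{p1}.
\end{thm}
\begin{IEEEproof}
Let $(\hat z,\hat\lambda)$ be a saddle point for the cost $c+s\xi$. We have $\mu\le1$, so \eqref{eq:pgf} with $t=e-1$ gives $\E\,e^{D(\hat z)}\le e^2$. By \eqref{eq:SF}, $N(\hat z)\le k$ with probability at least $1-\gamma$. The difference between the maximum and minimum of $s\xi^Tz$ over $Z$ has mean $2sw(Z)=\gamma\eta$, so it is at most $\eta$ with probability at least $1-\gamma$. We work on the intersection of these events. There $\chi(z)=s\xi^Tz+\frac\alpha2\|z\|^2$ varies by at most $2\eta$ over $Z$, and $c^Tz+\chi(z)$ varies by at most $3m\eta$.

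The saddle point inequalities $L_\kappa(\hat z,0)\le L_\kappa(\hat z,\hat\lambda)\le L_\kappa(\bar z,\hat\lambda)$ now give $\zeta m\|\hat\lambda\|_1\le3m\eta$. Hence $g(\hat z)\le\delta\hat\lambda\le\one$.

We next compare $x$ with $\hat z$. If $\hat z_\ell\in X_\ell$, then $\|x_\ell-z_\ell\|\le\|\hat z_\ell-z_\ell\|$, so $\|x_\ell-\hat z_\ell\|\le2\|z_\ell-\hat z_\ell\|$. All such agents together change each constraint by at most $1$ and the cost by at most $\eta$. There are at most $k$ other agents, and each of them changes each constraint by at most $1$ and the cost by at most $\eta$. Therefore
\[
Ax\le A\hat z+(k+1)\one\le b,\qquad c^Tx\le c^T\hat z+(k+1)\eta.
\]
In particular $x^*$ exists. With $\nu=(k+2)/(k+2+\zeta m)$, the point $z'=(1-\nu)x^*+\nu\bar z$ lies in $P$. Comparing $\hat z$ with $z'$ in \eqref{eq:zhat}, where $\psi(\hat z)\ge0=\psi(z')$, gives
\[
c^T\hat z\le c^Tz'+2\eta\le c^Tx^*+\nu m\eta+2\eta.
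\]
The result follows from $\nu m\le(k+2)/\zeta$.
\end{IEEEproof}

In these units, \cite[Theorems 3.1 and 3.3]{vujanic} use $\rho=y\one$ and obtain suboptimality $(y+y/\zeta)\eta$, assuming unique primal and dual solutions. Theorem~\ref{thm:round} extends that guarantee to an inexactly computed regularized saddle point, with $y$ replaced by $y+O(\ln(1/\gamma))$ and with no uniqueness assumption. For agents of bounded size it allows $\delta$ to be constant and $\alpha$ to be of order $m^{-2}$, the order identified by Corollary~\ref{cor}.

\section{Example}\label{sec:example}

Let $m$ be divisible by $3$, and consider identical agents with $X_\ell=\{0,1\}$ and $c_\ell=-1$. Let the single tightened constraint be $\sum_\ell z_\ell\le b-\rho=2m/3$. For $0<\alpha\le1$ and $0\le\delta<m/3$, the conditions in the proof of Lemma~\ref{lem:jac} are met by
\[
\hat z_\ell=\frac{2m/3+\delta}{m+\alpha\delta}\in\Big[\frac23,1\Big)\quad\text{for all }\ell,\qquad\hat\lambda=1-\alpha\hat z_\ell.
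\]
Without perturbation, every agent is therefore fractional. All agents round up, and the original constraint is violated by $m/3-\rho$, where the tightening used in \cite{fina} is $\rho=1$.

Here $w(Z)=m/\sqrt{2\pi}$ and $r^2=m$. By Theorem~\ref{thm:upper} and \eqref{eq:SF}, Algorithm~\ref{alg} with $a=0$ satisfies
\[
R^N_{S_0}(c')\le m\sqrt{\frac{\alpha\theta}{2\pi}}+\frac{\alpha m}{2}+\theta\qquad\text{for every }c'\in\R^m.
\]
Take $m=300$ and $\theta=1$, with the values $\alpha=10^{-4}$ and $\delta=10^{-3}$ from \cite{fina}. This bound is below $2.22$, whereas the unperturbed saddle point has risk at least $300$ at $c=-\one$.

The leading term cannot be improved. With probability tending to one, fewer than $2m/3$ entries of $\xi$ are positive, so $w(P)=(1-o(1))m/\sqrt{2\pi}$. Since $\omega_{\{0,1\}}\equiv0$, Theorem~\ref{thm:lower} shows that every $\alpha$-stable solver has $\sup_{c'}R_S^N(c')\ge(1-o(1))\,m\sqrt{\alpha\theta/(2\pi)}$.

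\section{Conclusion}\label{sec:conc}

We showed that the price of stabilizing a relaxed MILP is $\sqrt{\alpha\theta}$ times the Gaussian width of its solution set, and that a Tikhonov-regularized saddle point pays no more once its costs are suitably perturbed. Perturbation also restores the Shapley--Folkman property and justifies communication-free rounding. Our lower bounds concern the sensitivity of a solver and do not bound its iteration count. Two constants remain open: the one between $1/4$ and $1$ in Corollary~\ref{cor}, and the one for $R^N_S$ when agents also have continuous variables.

\end{document}
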